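# Exact Rank Selection for Tensors via Sparse Optimization, Down to the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$-regularized canonical polyadic approximation of Wang and Navasca with all factors unknown. The data is an $n\times n\times n$ tensor with $k$ random rank-one components and Gaussian noise of variance $\sigma^2$. For $k$ up to a constant multiple of $n^2$, and for all regularization parameters above the spectral norm of the noise by a fixed margin, we show that the global minimizer is unique and has no spurious term. Its weights follow an explicit soft-thresholding law. Consequently the method returns exactly $k$ components when the weights are comparable and exceed $(\beta_*+\varepsilon)\sigma\sqrt n$, where $\beta_*\approx2.090$. Below $\beta_*\sigma\sqrt n$, no method can determine the number of components.

## 1. Introduction

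A canonical polyadic (CP) decomposition writes a tensor as a sum of rank-one terms, and in applications the number of terms has to be inferred from noisy data. For this purpose Wang and Navasca [1] fix an upper bound $R$ on the rank and solve

$$\min_{c,\,u_i,\,v_i,\,w_i}\ \frac12\Big\|A-\sum_{i=1}^R c_i\,u_i\circ v_i\circ w_i\Big\|_F^2+\lambda\|c\|_1\quad\text{s.t.}\quad |u_i|=|v_i|=|w_i|=1. \tag{1.1}$$

Splitting a term into two proportional terms of the same sign does not change the objective. We therefore always merge proportional terms, delete zero terms and absorb signs into the factors. The number $\hat R$ of remaining terms is the estimated rank.

The consistency theorem of [1, Section 5] treats the fitted rank-one terms as the columns of a fixed design matrix. It assumes that the data is a sparse combination of these columns plus noise, and that the design is incoherent. Wainwright's Lasso argument [2] then gives support recovery with $\lambda$ of order $\sigma\sqrt{\log R}$. The fitted terms depend on the noise, however, so this does not decide whether (1.1) itself selects the right rank. We answer that question in the model

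$$A=\sum_{r=1}^k\alpha_rt_r+\sigma W,\qquad t_r=x_r\circ y_r\circ z_r. \tag{1.2}$$

Here $\sigma>0$ and $\alpha_r>0$ are deterministic, the factors are uniform on the unit sphere of $\mathbb R^n$, the entries of $W$ are standard Gaussian, and all of these are independent.

Earlier results cover either small noise or few components. Duval and Peyré [3] prove exact support recovery for $\ell_1$ regularization over a continuous dictionary, given a nondegenerate dual certificate and sufficiently small noise. For noiseless tensors, such certificates were studied by Li, Prater, Shen and Tang [4]. Kivva and Potechin [5] constructed them for $k\le n^{3/2}/\operatorname{polylog}n$ random components. Chen, Bai, Wei and Wang [6] bound the reconstruction error of a related group-sparse estimator. At the critical noise level, Jagannath, Lopatto and Miolane [7] analyze one symmetric component, Seddik, Guillaud and Couillet [8] derive limiting formulas for one asymmetric component, and Chen, Handschy and Lerman [9] study the detection of a fixed number of components.

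### 1.1. Contributions

Put $\tau=\sigma\sqrt n$. The constants $\lambda_*\approx2.870$ and $\beta_*\approx2.090$ and the function $m$ are defined in Section 2.

1. We determine the global minimizer of (1.1) for $k\le cn^2$, simultaneously for all $R\ge k$ and all $\lambda$ above $\lambda_*\tau$ by a fixed relative margin (Theorem 6.4). It has at most one term for each true component and no other term. The weight of that term is approximately $(\tau m(\alpha_r/\tau)-\lambda)_+$.
2. We deduce that $\hat R=k$ with probability $1-e^{-cn}$, for an explicit interval of $\lambda$, when the weights are comparable and at least $(\beta_*+\varepsilon)\tau$ (Corollary 6.5). Nothing is assumed about the fitted factors.
3. We verify that neither $\beta_*$ nor $\lambda_*$ can be lowered (Proposition 7.1). The order $n^2$ is also maximal, since every tensor of this size has rank at most $n^2$.

The new content is the first two items. The rank-one formulas appear in [8], and we prove the rank-one facts in the form we need, using the Kac–Rice computation of [10] and Subag's bands around a maximizer [11]. Our separation of heavy and light terms goes back to Kahn and Szemerédi [17]. Our continuation in $\lambda$ is modeled on the continuity arguments of random matrix theory [18].

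### 1.2. Organization

Section 2 fixes notation and lists the results we quote. Section 3 reduces (1.1) to a question about the residual. Section 4 treats a bounded number of components, and Section 5 controls the interaction of many components. Section 6 proves the consistency theorem. Section 7 shows that the thresholds are sharp, and Section 8 concludes.

## 2. Notation

We write $|u|$ for Euclidean length and $\|U\|$ for the operator norm of a matrix. Let $\mathcal M$ be the set of tensors $u\circ v\circ w$ with unit factors. The spectral norm of a tensor is $\|T\|=\max_{t\in\mathcal M}\langle T,t\rangle$. A point attaining it is a *maximizer* of $T$. The maximizer is unique for almost every $T$, because convex functions are almost everywhere differentiable. The dual norm $\|T\|_*$ is the least value of $\sum|c_i|$ over decompositions $T=\sum c_it_i$ with $t_i\in\mathcal M$.

For $t,t'\in\mathcal M$ we have $\|t-t'\|_F^2=2-2\langle t,t'\rangle$. Corresponding factors of $t$ and $t'$ are within $\|t-t'\|_F$ of each other up to sign.

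The Khatri–Rao product $U\odot V$ has columns $u_r\otimes v_r$. Its Gram matrix is the entrywise product $(U^TU)*(V^TV)$. If $V$ has unit columns, Schur's theorem places the eigenvalues of this matrix between the extreme eigenvalues of $U^TU$.

**The thresholds.** Let $\psi(v)=\int\log(v-x)\,d\mu(x)$, where $\mu$ is the semicircle law on $[-2\sqrt2,2\sqrt2]$, and let $\Theta(v)=\frac32-\frac{v^2}2+3\psi(v)$. For $0<s\le1/\sqrt2$ one has $\psi(1/s+2s)=s^2-\log s$, and so

$$\Theta(1/s+2s)=s^2-\frac12-\frac1{2s^2}-3\log s. \tag{2.1}$$

This function of $s$ is increasing and has a unique zero $s_*\approx0.596<0.6$. Set

$$\lambda_*=\frac1{s_*}+2s_*,\qquad \beta_*=\frac1{s_*\sqrt{1-s_*^2}}.$$

For $\beta\ge\beta_*$ define $s\in(0,s_*]$, $q=q(\beta)>0.8$ and $m(\beta)$ by

$$q^2+s^2=1,\qquad\beta qs=1,\qquad m(\beta)=\frac1s+2s. \tag{2.2}$$

On this range $m'=q^3\in(\frac12,1)$. For $\beta<\beta_*$ put $m(\beta)=\lambda_*$.

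**Gaussian coordinates.** A *null tensor* has independent $N(0,1/n)$ entries. Write $\sigma W=\tau N$ with $N$ null, and realize each factor as $g/|g|$ with $g\sim N(0,I_n/n)$. Let $\omega$ collect $N$ and these $3k$ vectors.

A *local flip* changes the signs of two of the three vectors of one component, and leaves $A$ unchanged. A *global flip* changes the signs of $N$ and of all $k$ vectors of one mode, and sends $A$ to $-A$. Both preserve the law of $\omega$. An event or function is *invariant* if all flips preserve it. A probability is *exponentially small* if it is at most $e^{-cn}$ for large $n$.

**Quoted results.** In (T1) and (T2), $\omega$ is any vector with independent $N(0,1/n)$ entries.

- **(T1)** [14] Any two events satisfy $P(\Omega)P(\Omega')\le\exp(-n\operatorname{dist}(\Omega,\Omega')^2/4)$. An $L$-Lipschitz function of $\omega$ is subgaussian about its mean with variance proxy $L^2/n$. A law with relative entropy $h$ with respect to the law of $\omega$ can be coupled to $\omega$ with mean squared distance at most $2h/n$ (Talagrand's inequality).
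- **(T2)** (Maurey–Pisier [15]) If $F$ is a Lipschitz map into a finite-dimensional normed space and $\omega'$ is an independent copy of $\omega$, then $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(\omega)\omega'\|$.
- **(T3)** [16, Corollary 2.2 and Lemma 2.5] If a matrix $G$ of dimensions at most $n^2$ has independent centered Gaussian columns with covariances $\Sigma_r$, then
$$\mathbb E\|G\|\le C\Big(\big\|\textstyle\sum_r\Sigma_r\big\|^{1/2}+\max_r(\operatorname{tr}\Sigma_r)^{1/2}+(\log n)^{3/2}\max_r\|\Sigma_r\|^{1/2}\Big).$$
- **(T4)** ([12] and [13, Corollary 2.11]) For a null tensor, $\|N\|\to\lambda_*$ in probability. In the notation of those papers, $\lambda_*=\sqrt3E_0(3)$.

## 3. Sparse optimization and its residual

Let $B_\lambda$ minimize the strictly convex function $\frac12\|A-B\|_F^2+\lambda\|B\|_*$. By Moreau's decomposition, the residual $E_\lambda=A-B_\lambda$ is the projection of $A$ onto $\{E:\|E\|\le\lambda\}$, and $\langle E_\lambda,B_\lambda\rangle=\lambda\|B_\lambda\|_*$. Both $B_\lambda$ and $E_\lambda$ are $1$-Lipschitz functions of $A$ in Frobenius norm. Rescaling $A$ then gives

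$$\|E_\lambda-E_{\lambda'}\|_F\le2|\lambda-\lambda'|\,\|A\|_F/\lambda. \tag{3.1}$$

The first lemma is the usual certificate argument [3, 4, 5].

**Lemma 3.1.** *Suppose a set $\{\hat t_r\}\subset\mathcal M$ of at most $R$ points contains every $t\in\mathcal M$ with $\langle E_\lambda,t\rangle=\lambda$. Then $B_\lambda=\sum a_r\hat t_r$ with $a_r\ge0$, where $a_r>0$ only if $\langle E_\lambda,\hat t_r\rangle=\lambda$. If the $\hat t_r$ are linearly independent, this decomposition is the unique global minimizer of (1.1).*

*Proof.* Take any decomposition $B_\lambda=\sum c_it_i$ with $c_i>0$ and $\sum c_i=\|B_\lambda\|_*$. Since $\sum c_i\langle E_\lambda,t_i\rangle=\lambda\sum c_i$, every $t_i$ satisfies $\langle E_\lambda,t_i\rangle=\lambda$. This proves the first claim.

The objective of (1.1) is at least the convex objective at the fitted tensor, with equality exactly when $\|c\|_1$ is the nuclear norm of that tensor. So the global minimizers are decompositions of the kind just considered, and linear independence leaves only one. ∎

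The next lemma turns an approximate quadratic bound into an exact one.

**Lemma 3.2.** *For $\kappa,\rho>0$ there is $\delta_0>0$, independent of $n$, with the following property. Let $\|E\|\le5$, $t^\circ\in\mathcal M$ and $0<\delta\le\delta_0$. Suppose that*

$$\langle E,t^\circ-t\rangle\ge\kappa\|t-t^\circ\|_F^2-2\delta\quad\text{on }\ \mathcal B=\{t\in\mathcal M:\|t-t^\circ\|_F\le\rho\}.$$

*Then $\langle E,\cdot\rangle$ has a unique maximum point $\hat t$ on $\mathcal B$. Moreover $\|\hat t-t^\circ\|_F\le\sqrt{2\delta/\kappa}$, and $\langle E,\hat t-t\rangle\ge\frac\kappa{16}\|t-\hat t\|_F^2$ on $\mathcal B$.*

*Proof.* Put $e=\sqrt{2\delta/\kappa}$. Any maximum point $\hat t$ is within $e$ of $t^\circ$. If $t\in\mathcal B$ and $\|t-\hat t\|_F\ge4e$, then

$$\langle E,\hat t-t\rangle\ge\langle E,t^\circ-t\rangle\ge\kappa\big(\tfrac9{16}-\tfrac1{16}\big)\|t-\hat t\|_F^2. \tag{3.2}$$

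For closer points, let $t(h)$ be a unit-speed geodesic from $\hat t$ in the product of the three spheres. For $h$ below an absolute constant, $h/2\le\|t(h)-\hat t\|_F\le h$. Every point within $4e$ of $\hat t$ has the form $t(h)$ with $h\le8e$.

The function $f(h)=\langle E,\hat t-t(h)\rangle$ has $f(0)=f'(0)=0$ and $|f'''|\le C$. So $f(h)/h^2$ varies by at most $Ce$ on $(0,8e]$. At $h=8e$ it is at least $\kappa/8$ by (3.2). For small $\delta_0$ it is therefore at least $\kappa/16$ throughout. ∎

## 4. A bounded number of components

### 4.1. One component

For $t=x\circ y\circ z\in\mathcal M$, the *normal space* at $t$ is the orthogonal complement of all tensors $a\circ y\circ z+x\circ b\circ z+x\circ y\circ c$. For $G$ in this space, let $\Phi$ be the symmetric operator on $x^\perp\oplus y^\perp\oplus z^\perp$ with quadratic form

$$2\langle G,\ a\circ b\circ z+a\circ y\circ c+x\circ b\circ c\rangle.$$

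Let $\mathbb Q$ be the law under which $t$ is uniform and $G$ is the projection of an independent null tensor onto the normal space. Under $\mathbb Q$, the matrix $\Phi$ has zero diagonal blocks and independent $N(0,1/n)$ entries above them. Its row variances sum to $2+o(1)$, so its spectral distribution tends to $\mu$. By (T1), a fixed deviation from $\mu$ has exponentially small probability.

Write a null tensor as $vt+G$, where $v$ is its spectral norm and $t$ its maximizer. Then $G$ is normal at $t$, and $\Phi\preceq vI$. The map $(v,t,G)\mapsto vt+G$ has Jacobian $\det(vI-\Phi)$. By the area formula, the density of $(v,t,G)$ with respect to $dv\times\mathbb Q$ is

$$C_n\,e^{-nv^2/2}\det(vI-\Phi)\,\mathbf 1\{\|vt+G\|=v\},\qquad C_n=\operatorname{vol}(\mathcal M)\Big(\frac n{2\pi}\Big)^{(3n-2)/2}=e^{3n/2+o(n)}. \tag{4.1}$$

**Lemma 4.1.** *If a set of pairs $(t,G)$ has exponentially small $\mathbb Q$-probability, then its probability under (4.1) tends to zero.*

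*Proof.* By (T4) we may restrict to $|v-\lambda_*|\le\delta$. There the determinant is at most $\exp\operatorname{tr}f(\Phi)$, where $f(x)=\log\max(\lambda_*+\delta-x,\ \lambda_*-2\sqrt2)$. Under $\mathbb Q$, the variable $\operatorname{tr}f(\Phi)$ has mean $3n\psi(\lambda_*+\delta)+o(n)$ and, by (T1), a bounded variance proxy. Since $\Theta(\lambda_*)=0$, Cauchy–Schwarz bounds the probability of a set $\mathcal S$ by $e^{C\delta n+o(n)}\mathbb Q(\mathcal S)^{1/2}+o(1)$. Take $\delta$ small. ∎

**Lemma 4.2.** *Fix $\beta\ge0$. Let $t^*\in\mathcal M$ have independent uniform factors, and let $N$ be an independent null tensor. They can be coupled with a null tensor $N'$, with maximizer $\tilde t$, so that*

$$\big\|\beta t^*+N-N'-(m(\beta)-\lambda_*)\tilde t\big\|_F=o_P(1).$$

*If $\beta\ge\beta_*$, the factors of $\tilde t$ can be signed so that their inner products with those of $t^*$ are $q(\beta)+o_P(1)$.*

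*Proof.* First let $\beta\ge\beta_*$. Take $s,q,m$ from (2.2) and put $\gamma=m-\lambda_*$. Start from a null tensor $N'=v\tilde t+G$ and set $Y=N'+\gamma\tilde t$. The coordinates of $Y$ are $(v+\gamma,\tilde t,G)$. By (4.1), its density with respect to the null law is

$$D(Y)=e^{n((v+\gamma)^2-v^2)/2}\frac{\det(vI-\Phi)}{\det((v+\gamma)I-\Phi)}\le e^{-n\Theta(m)+o_P(n)}. \tag{4.2}$$

For the inequality, note that each eigenvalue contributes a factor in $[0,1]$ to the quotient. We discard those outside a small neighborhood of the support of $\mu$, and then use (T4), Lemma 4.1 and $\Theta(\lambda_*)=0$.

Write $\tilde t=x\circ y\circ z$, and let $a,b,c$ be uniform unit vectors orthogonal to $x,y,z$ respectively. Put

$$Z=\mathbb E_{a,b,c}\exp\big(n\beta\langle G,(qx+sa)\circ(qy+sb)\circ(qz+sc)\rangle\big).$$

Under $\mathbb Q$ we have $\mathbb EZ=\exp(n\beta^2(3q^2s^4+s^6)/2)$. Let $\chi_1,\chi_2,\chi_3$ be independent copies of a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Using $\beta qs=1$ and $s^2<0.36$, we obtain

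$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\exp\Big(ns^2\sum_{i<j}\chi_i\chi_j+n\frac{s^4}{q^2}\chi_1\chi_2\chi_3\Big)\le\mathbb E\exp\Big(0.43\,n\sum_i\chi_i^2\Big)=O(1). \tag{4.3}$$

The last step holds because the even moments of $\chi_i$ are at most those of $N(0,1/(n-1))$. By Paley–Zygmund, $\mathbb Q(Z\ge\mathbb EZ/2)$ is bounded below. Since $n^{-1}\log Z$ is $\beta$-Lipschitz in $G$, (T1) and Lemma 4.1 give $Z\ge e^{-o_P(n)}\,\mathbb E_{\mathbb Q}Z$ under the law of $N'$.

Let $\pi$ be the uniform law on triples $\xi$ of unit vectors, and let $t_\xi$ denote their outer product. Let $\mathcal D$ be the set of triples whose three inner products with some factorization of $\tilde t$ are within $1/n$ of $q$. Then $\pi(\mathcal D)=s^{3n}e^{o(n)}$, and therefore

$$
\begin{aligned}
L_{\mathcal D}(Y)&:=\int_{\mathcal D}e^{n\beta\langle Y,t_\xi\rangle-n\beta^2/2}\,d\pi(\xi)\\
&\ge\exp\Big(n\Big[3\log s+\beta q^3m-\frac{\beta^2}2(q^6+3q^4s^2)\Big]-o_P(n)\Big).
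\end{aligned}\tag{4.4}
$$

By (2.2) the bracket equals $3\log s+\frac1{2s^2}+\frac12-s^2$, which is $-\Theta(m)$ by (2.1).

Given $Y$, draw $\xi\in\mathcal D$ with density proportional to the integrand in (4.4). Let $P_\beta$ be the law of $(\xi,\beta t_\xi+N)$ with $\xi\sim\pi$. The pair $(\xi,Y)$ just constructed has density $\mathbf 1_{\mathcal D}D(Y)/L_{\mathcal D}(Y)$ with respect to $P_\beta$. By (4.2) and (4.4), this density is at most $e^{o(n)}$ on a rotation-invariant event of probability $1-o(1)$.

Condition on that event. The relative entropy with respect to $P_\beta$ is then $o(n)$, and $\xi$ is still uniform by rotation invariance. Talagrand's inequality, applied given $\xi$, couples $Y$ to $\beta t_\xi+N$ with mean squared distance $o(1)$. Removing the conditioning costs probability $o(1)$. The claim about inner products holds because $\xi\in\mathcal D$.

For $\beta<\beta_*$, put $h=\beta/\beta_*$ and write $\beta t^*+N=h(\beta_*t^*+N_1)+\sqrt{1-h^2}\,N_2$ with $N_1,N_2$ independent null tensors. Apply the case $\beta=\beta_*$, in which $\gamma=0$, to the first summand. ∎

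### 4.2. Several components

From here to the end of the proof of Theorem 6.4, we fix $\varepsilon\in(0,1)$, assume $k\le n^2$, and rescale so that $\max(\tau,\alpha_1,\dots,\alpha_k)=1$. Put

$$\lambda_0=\lambda_*\tau,\qquad m_r=\tau m(\alpha_r/\tau),\qquad Y_r=\alpha_rt_r+\tau N,\qquad S=\{r:\alpha_r\ge\beta_*\tau+\varepsilon/2\}.$$

- For $r\in S$, let $q_r=q(\alpha_r/\tau)$ and $\gamma_r=m_r-\lambda_0\in[\varepsilon/4,1]$. Let $\bar t_r$ be the maximizer of $Y_r$, with its first two factors signed to correlate positively with $x_r$ and $y_r$.
- For $r\notin S$, let $\gamma_r=(\alpha_r-\beta_*\tau)_+<\varepsilon/2$ and $\bar t_r=t_r$.

**Proposition 4.3.** *Fix $\ell\ge2$ and $\zeta>0$. Uniformly in $k$, $\tau$ and the weights, the following hold outside an event of exponentially small probability.*

- **(B1)** *$\big\|\tau N+\sum_{r\in H}(\alpha_rt_r-\gamma_r\bar t_r)\big\|\le\lambda_0+\zeta$ whenever $|H|\le\ell$.*
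- **(B2)** *For $r\in S$, $|\langle Y_r,\bar t_r\rangle-m_r|\le\zeta$. The inner product of each factor of $\bar t_r$ with the corresponding factor of $t_r$ is within $\zeta$ of $q_r$.*
- **(B3)** *For $r\ne j$, each factor of $t_r$ or $\bar t_r$ has inner product at most $\zeta$ in absolute value with the corresponding factor of $t_j$ or $\bar t_j$.*

*Proof.* By a union bound we may assume $k\le\ell$. Statement (B2) and the case $H=\{r\}$ of (B1) imply

$$\langle Y_r,\bar t_r-t\rangle\ge\frac\varepsilon8\|t-\bar t_r\|_F^2-2\zeta\qquad(r\in S,\ t\in\mathcal M). \tag{4.5}$$

*Reduction to fixed parameters.* Suppose the statements hold with a small tolerance $\zeta'$ at a point $\omega$ where $\|N\|\le3$ and the Gaussian vectors have length at least $\frac12$. Move $\omega$, $\tau$ and the weights by at most $\zeta'$, keeping $S$ fixed. Then $Y_r$ moves by $O(\zeta')$ in spectral norm, so by (4.5) $\bar t_r$ moves by $O(\sqrt{\zeta'})$. So do its factors, whose signs are pinned by $q_r>0.8$.

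The numbers $m_r,\gamma_r,q_r$ are uniformly continuous in the parameters. Hence the statements persist, with a tolerance that tends to zero with $\zeta'$. By (T1), the $\zeta'$-neighborhood of an event of probability at least $\frac12$ has exponentially small complement. Using a finite net of parameters, it thus suffices to prove the statements for fixed parameters with tolerance $o_P(1)$.

*Single components and pairs.* Lemma 4.2, (T4) and the definition of a maximizer give (B2), and give (B1) for $|H|\le1$. For $r\notin S$ we use $\alpha_rt_r-\gamma_r\bar t_r=\min(\alpha_r,\beta_*\tau)\,t_r$.

For (B3), restrict to the event where these statements hold with tolerance $\zeta'$, together with the two norm conditions above. Consider its two parts on which a given inner product is at least $\zeta$ and at most $-\zeta$. A local flip of component $r$ exchanges them. By the perturbation bound just proved, they are at distance at least $\zeta'$ when $\zeta'$ is small. By (T1), both have vanishing probability.

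*General $H$.* We show by induction that there is a null tensor $N_H$, independent of the components outside $H$, such that

$$\tau N+\sum_{r\in H}(\alpha_rt_r-\gamma_r\bar t_r)=\tau N_H+o_P(1)\quad\text{in Frobenius norm}. \tag{4.6}$$

To add an index $r$, apply Lemma 4.2 to $(t_r,N_H)$ with fresh randomness. If $r\notin S$, take $\beta=\min(\alpha_r/\tau,\beta_*)$, and the step is complete. If $r\in S$, we get

$$\tau N_H+\alpha_rt_r=\tau N'+\gamma_r\tilde t+o_P(1).$$

Pair this with $\bar t_r$. By (4.6), (B2) and (B3), the left side gives $m_r+o_P(1)$. The right side gives at most $\lambda_0+\gamma_r\langle\tilde t,\bar t_r\rangle+o_P(1)$. Hence $\tilde t=\bar t_r+o_P(1)$, which completes the induction. Now (T4) gives (B1). ∎

## 5. Interaction of many components

The fitted factors are dependent, so estimates for independent vectors do not apply to them. We show that a Lipschitz bound and the flip symmetries can replace independence. Put

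$$\theta=\sqrt k/n+n^{-1/4}.$$

Two points $\omega,\omega'$ are *adjacent* if they agree on all Gaussian vectors of at least one mode. For such a pair we write $d=|\omega-\omega'|$ and use primes for values at $\omega'$.

A *family* on an invariant event $\Omega$ consists of matrices $U,V,W$ depending on $\omega\in\Omega$, one for each mode, with unit columns $u_r,v_r,w_r$ indexed by a fixed subset of $\{1,\dots,k\}$. It is *$L$-stable* if both of the following hold.

- A flip changes the sign of exactly those columns whose Gaussian vectors it changes, and leaves the other columns fixed.
- Each matrix changes by at most $Ld$ in Frobenius norm between adjacent points of $\Omega$.

In this section constants depend only on $L$.

**Lemma 5.1.** *Let $F:\Omega\to\mathbb R$ be odd under some flip, and suppose $|F-F'|\le Ld$ for adjacent points. Then $P(\Omega\cap\{|F|\ge h\})\le2e^{-nh^2/(2L^2)}$.*

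*Proof.* Condition on a mode that the flip does not touch. The sets $\Omega\cap\{F\ge h\}$ and $\Omega\cap\{F\le-h\}$ have equal conditional probability and are at distance at least $2h/L$. Apply (T1). ∎

This bound does not require $\Omega$ to be likely, which is what makes the continuation argument of Section 6 possible.

**Lemma 5.2.** *If $\theta$ is sufficiently small, an $L$-stable family has the following properties on $\Omega$, outside a subset of exponentially small probability.*

- **(C1)** *For every unit vector $x$ and every $p$, the $p$-th largest of the numbers $|\langle u_r,x\rangle|$ is at most $C\big(p^{-1/2}+\sqrt{\log(ek/p)/n}\big)$. In particular $\|U\|\le C\theta\sqrt n$. The same holds for $V$ and $W$.*
- **(C2)** *The Gram matrices of $U\odot V$, $U\odot W$ and $V\odot W$ have their eigenvalues in $[\frac12,\frac32]$.*

*Proof.* For (C1), apply Lemma 5.1 and a global flip to $p^{-1/2}\sum\pm\langle u_r,x\rangle$, where the sum runs over $p$ indices. Take a union bound over the at most $(2ek/p)^p$ signed subsets, over $p$, and over a $\frac12$-net of vectors $x$. This gives the first bound. Summing its square over $p$ gives $\|U\|^2\le C(\log(ek)+k/n)\le C\theta^2n$.

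We prove (C2) for $U\odot V$. Restrict to the invariant event (C1) and condition on the Gaussian vectors of the first mode. By Kirszbraun's theorem, $U$ and $V$ extend to $L$-Lipschitz functions of all the remaining coordinates. Project them onto the convex set of matrices with columns of length at most $1$ and norm at most $C\theta\sqrt n$. Then average over the local flips in the second and third modes, undoing the sign changes of $V$. The resulting extensions are still $L$-Lipschitz and take values in that convex set. The flip of component $r$ fixes $U$ and negates exactly the column $v_r$.

Let $\Lambda(U_1,U_2,V_1,V_2)$ be the off-diagonal part of $(U_1^TU_2)*(V_1^TV_2)$. It is linear in each argument. We claim that

$$\mathbb E\|\Lambda(U,U,V,V)\|\le C\theta. \tag{5.1}$$

Suppose some arguments have been replaced by independent matrices with $N(0,1/n)$ entries. If one of the last two arguments is still $V$, then $\Lambda$ has mean zero given those matrices, by the local flips. So (T2) applies. By the product rule, it bounds the expected norm by a sum of terms in each of which one more argument is replaced by $DU(\omega)\omega'$ or $DV(\omega)\omega'$. Given $\omega$, that argument is centered Gaussian with covariance at most $L^2I/n$. By Jensen's inequality we may replace it by $L$ times a fresh matrix with $N(0,1/n)$ entries.

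After at most four steps, we are left with boundedly many terms $\mathbb E\|\Lambda(U_1,U_2,G_1,G_2)\|$. Here $G_1,G_2$ are Gaussian and independent of $(U_1,U_2)$, and each $U_i$ is either $U$ or Gaussian. Let $h$ be the largest of the column lengths of the $U_i$ and the ratios $\|U_i\|/(\theta\sqrt n)$. Then $\mathbb Eh^2\le C$, so we may condition on $U_1,U_2$ and scale to $h=1$.

The columns of $K=U_2\odot G_2$ have covariances $u_{2,r}u_{2,r}^T\otimes I/n$, and (T3) gives $\mathbb E\|K\|\le C$. Given $K$, the columns of $K^T(U_1\odot G_1)$ have covariances $\Sigma_r=K^T(u_{1,r}u_{1,r}^T\otimes I/n)K$. These satisfy

$$\Big\|\sum_r\Sigma_r\Big\|\le\theta^2\|K\|^2,\qquad\|\Sigma_r\|\le\frac{\|K\|^2}n,\qquad\operatorname{tr}\Sigma_r=\frac1n\sum_j\langle u_{1,r},u_{2,j}\rangle^2|g_{2,j}|^2\le\theta^2\max_j|g_{2,j}|^2.$$

By (T3), this matrix has expected norm at most $C\theta$. Deleting its diagonal at most doubles the norm, which proves (5.1).

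Finally, $U\odot V$ is $2L$-Lipschitz in Frobenius norm, and its norm is at most $\sqrt2$ wherever $\|\Lambda(U,U,V,V)\|\le1$. Hence $\min(1,\|\Lambda(U,U,V,V)\|)$ is $C$-Lipschitz. For small $\theta$, (5.1) and (T1) show that it exceeds $\frac12$ with exponentially small probability. On the original event the Gram matrix equals $I+\Lambda$, which gives (C2). ∎

Let $\eta\in(0,1)$, and fix an $\eta/2$-net $\mathcal N$ of the sphere with at most $(5/\eta)^n$ points. An index $r$ is *heavy* for $(x,y,z)\in\mathcal N^3$ if one of $|\langle u_r,x\rangle|$, $|\langle v_r,y\rangle|$, $|\langle w_r,z\rangle|$ exceeds $\eta$. By (C1), there are at most $C\eta^{-2}$ heavy indices for large $n$.

**Lemma 5.3.** *Let an $L$-stable family satisfy (C1) and (C2) on $\Omega$, and let $\theta\le\eta$. Let $a_r:\Omega\to[0,2]$ be invariant, and suppose that $B=\sum a_r\,u_r\circ v_r\circ w_r$ satisfies $\|B-B'\|_F\le Ld$ for adjacent points. Then, outside a subset of $\Omega$ of exponentially small probability,*

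$$\Big|\sum_{r\notin H}a_r\langle u_r,x\rangle\langle v_r,y\rangle\langle w_r,z\rangle\Big|\le C\sqrt\eta+2|H|\eta^3$$

*for all $(x,y,z)\in\mathcal N^3$ and all sets $H$ containing the heavy indices.*

*Proof.* We first bound the change in the weights. Put $e_r=u_r\circ v_r\circ w_r$. By (C2) and Schur's theorem, the Gram matrix of the $e_r$ is at least $I/2$. Therefore

$$|a-a'|\le\sqrt2\Big(Ld+\Big\|\sum a_r'(e_r-e_r')\Big\|_F\Big).$$

Telescoping and (C1) bound the last norm by $C\theta\sqrt n\,d$. Alternatively, expand $e_r'$ around $e_r$. Bounding the linear terms by (C2) and the others by the triangle inequality gives $C(d+d^2)$. Since the weights are bounded,

$$|a-a'|\le C\theta\sqrt n\,d,\qquad\max_r|a_r-a_r'|\le Cd. \tag{5.2}$$

Fix $(x,y,z)$, and let $\phi$ be truncation to $[-\eta,\eta]$. Put

$$f_r=\phi(\langle u_r,x\rangle)\,\phi(\langle v_r,y\rangle)\,\phi(\langle w_r,z\rangle),\qquad F=\sum a_rf_r.$$

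Let $\nu_r$ be the largest absolute value of the three factors of $f_r$. By (C1), the decreasing rearrangement satisfies $\nu_{(p)}\le\min\big(\eta,\ Cp^{-1/2}+C\sqrt{\log(ek/p)/n}\big)$. Summing over $p$ gives

$$\sum_p\nu_{(p)}^4\le C\eta^2,\qquad\sum_{p\le n}\nu_{(p)}^3\le C\eta,\qquad\sum_{p>n}\nu_{(p)}^6\le C\theta^2/n.$$

The first bound and Cauchy–Schwarz give $\sum a_r'|f_r-f_r'|\le C\eta d$. The other two, combined with (5.2), give $|\sum(a_r-a_r')f_r|\le C(\eta+\theta^2)d$. Thus $|F-F'|\le C\eta d$.

The function $F$ is odd under a global flip. Lemma 5.1 and a union bound over $(5/\eta)^{3n}$ triples give $|F|\le C\sqrt\eta$. The truncation is inactive outside $H$, and the terms in $H$ contribute at most $2|H|\eta^3$ to $F$. ∎

## 6. Probabilistic consistency of the estimated rank

Put $\rho=\varepsilon/16$ and $\kappa=\varepsilon/24$. In this section $C$ and the constants in $O(\cdot)$ depend only on $\varepsilon$. The remaining parameters are chosen in this order:

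1. $\delta$ is small in terms of $\varepsilon$.
2. $\eta$ is small in terms of $\delta$.
3. $\ell=\lceil C\eta^{-2}\rceil$ with $C$ large, and $\zeta=\eta/\ell$.
4. $k/n^2$ is small and $n$ is large, so that Section 5 applies with $\theta\le\eta$.

On the event that all Gaussian vectors have length at least $\frac12$, the true factors form a $4$-stable family. If two points share, say, the third mode, then

$$t_r-t_r'=(x_r-x_r')\circ\tfrac{y_r+y_r'}2\circ z_r+\tfrac{x_r+x_r'}2\circ(y_r-y_r')\circ z_r.$$

So for adjacent points at which the true factors satisfy (C2),

$$\Big\|\sum\alpha_r(t_r-t_r')\Big\|_F+\|A-A'\|_F\le Cd. \tag{6.1}$$

Let $\Omega_0$ be the event on which the length bounds hold, $\|N\|_F\le2n$, (B1)–(B3) hold, and the true family with weights $\alpha_r$ satisfies the conclusions of Lemmas 5.2 and 5.3. This event is invariant, and its complement has exponentially small probability.

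For $\lambda\in[\lambda_0+\varepsilon,\lambda_0+2]$ put

$$b_r=\min(\gamma_r,\lambda-\lambda_0),\qquad\bar a_r=\gamma_r-b_r=(m_r-\lambda)_+.$$

We call $E=E_\lambda$ *$\delta$-regular* if

$$\langle E,t\rangle\le\lambda_0+\max_rb_r\langle\bar t_r,t\rangle_+^{1/3}+\delta\qquad(t\in\mathcal M), \tag{6.2}$$

$$\langle E,\bar t_r\rangle\ge\lambda_0+b_r-\delta\qquad(r\in S). \tag{6.3}$$

Let $\Omega_\lambda\subset\Omega_0$ be the invariant event that $E_\lambda$ is $\delta$-regular. We show that regularity determines the form of the solution, and that it almost always improves itself.

**Lemma 6.1.** *On $\Omega_\lambda$, for each $r\in S$, the function $\langle E,\cdot\rangle$ has a unique maximum point $\hat t_r$ on $\mathcal B_r=\{t\in\mathcal M:\|t-\bar t_r\|_F\le\rho\}$, and*

$$\|\hat t_r-\bar t_r\|_F\le C\sqrt\delta,\qquad\langle E,\hat t_r-t\rangle\ge\frac\kappa{16}\|t-\hat t_r\|_F^2\quad(t\in\mathcal B_r). \tag{6.4}$$

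*These points satisfy the first hypothesis of Lemma 3.1, so $B_\lambda=\sum_{r\in S}a_r\hat t_r$. Moreover $a_r=0$ if $m_r\le\lambda-\varepsilon$.*

*Proof.* For $t\in\mathcal B_r$ and $j\ne r$, (B3) gives $b_j|\langle\bar t_j,t\rangle|^{1/3}\le\rho+\zeta\le\varepsilon/8$. Since $b_r\ge\varepsilon/4$, the maximum in (6.2) is attained at $r$. By concavity of the cube root,

$$\langle E,t\rangle\le\lambda_0+b_r-\kappa\|t-\bar t_r\|_F^2+\delta\qquad(t\in\mathcal B_r).$$

Together with (6.3), this lets us apply Lemma 3.2, which proves (6.4). It also gives $\langle E,\hat t_r\rangle\le m_r+\delta$, and this is less than $\lambda$ if $m_r\le\lambda-\varepsilon$.

Outside the balls $\mathcal B_r$, use $b_j\le\lambda-\lambda_0$ for $j\in S$ and $b_j\le\lambda-\lambda_0-\varepsilon/2$ for $j\notin S$. Then (6.2) gives $\langle E,t\rangle\le\lambda-\varepsilon\rho^2/6+\delta<\lambda$. Apply Lemma 3.1. ∎

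We write $\hat t_r=\hat x_r\circ\hat y_r\circ\hat z_r$, with the factors chosen close to those of $\bar t_r$.

**Lemma 6.2.** *There is an invariant event $\Omega_\lambda'\subset\Omega_\lambda$, with $P(\Omega_\lambda\setminus\Omega_\lambda')$ exponentially small, on which the fitted factors form a $C$-stable family satisfying (C1) and (C2). On this event, for $j\ne r$, each factor of $\hat t_r$ has inner product at most $\zeta$ in absolute value with the corresponding factors of $t_j$, $\bar t_j$ and $\hat t_j$.*

*Proof.* Take adjacent points of $\Omega_\lambda$ and put $D=E-E'$. By (6.1), $\|D\|_F\le Cd$. Let $\Delta_r=\|\hat t_r-\hat t_r'\|_F$, and let $d_r$ be the distance between the Gaussian vectors of component $r$ at the two points. For a tensor $T$, let $[T]_r$ be the sum of the lengths of the vectors

$$T(\cdot,\hat y_r,\hat z_r),\qquad T(\hat x_r,\cdot,\hat z_r),\qquad T(\hat x_r,\hat y_r,\cdot)$$

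and of their three primed versions. We claim that

$$\Delta_r\le C\big([D]_r+[N-N']_r+d_r\big). \tag{6.5}$$

Suppose first that $\Delta_r\le\kappa/80$. Then $\hat t_r'\in\mathcal B_r$ and $\hat t_r\in\mathcal B_r'$. Adding the two instances of (6.4) gives

$$\frac\kappa8\Delta_r^2\le\langle D,\hat t_r-\hat t_r'\rangle.$$

Match the signs of the factors and interpolate linearly between them. A cubic $f$ with leading coefficient $f_3$ satisfies $f(1)-f(0)=\frac12(f'(0)+f'(1))-\frac12f_3$. Since $\|D\|\le10$, the right side above is at most $[D]_r\Delta_r+5\Delta_r^3$. The cubic term can be absorbed into the left side, which gives (6.5).

Suppose next that $\Delta_r>\kappa/80$. By (4.5) and (6.4), $\langle Y_r,\hat t_r-\hat t_r'\rangle\ge\frac\varepsilon8\Delta_r^2-C\sqrt\delta$. The same holds with the two points exchanged. For small $\delta$, adding the two gives

$$C^{-1}\le\langle Y_r-Y_r',\hat t_r-\hat t_r'\rangle\le Cd_r+[N-N']_r.$$

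Since $\Delta_r\le2$, (6.5) follows again.

To pass to the factors, note that one of $|\hat x_r\mp\hat x_r'|$ is at most $\Delta_r$. If it is the one with the plus sign, then

$$1\le\langle\hat x_r,x_r\rangle+\langle\hat x_r',x_r'\rangle\le\Delta_r+|x_r-x_r'|.$$

In either case $|\hat x_r-\hat x_r'|\le C(\Delta_r+d_r)$, and similarly in the other modes.

Now consider the first $p$ indices of $S$, and the invariant part of $\Omega_\lambda$ on which their three Khatri–Rao products have squared norm at most $3$. For two points of this part, $\sum[T]_r^2\le C\|T\|_F^2$, where the sum is over these $p$ indices. By (6.5), these columns form a $C$-stable family there, with $C$ independent of $p$.

Lemma 5.2 improves the bound $3$ to $\frac32$ outside an exponentially small event. Appending a unit column increases a squared norm by at most $1$, so the bound $3$ then holds for $p+1$ indices. Induction on $p$ proves the first assertion, at the cost of at most $k$ exponentially small events.

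Finally, (4.5) and Lemma 3.2 with radius $2$ give $\langle Y_j,\bar t_j-t\rangle\ge\frac\kappa{16}\|t-\bar t_j\|_F^2$ on $\mathcal M$ for $j\in S$. Adding two instances yields $\|\bar t_j-\bar t_j'\|_F\le C\|Y_j-Y_j'\|_F\le Cd$, and we pass to the factors as above. So each inner product in the statement changes by at most $Cd$ between adjacent points. It is odd under a local flip of component $r$, and Lemma 5.1 finishes the proof. ∎

By (C2), the $\hat t_r$ are linearly independent on $\Omega_\lambda'$. Hence the weights $a_r$ are uniquely defined and invariant there.

**Lemma 6.3.** *On $\Omega_\lambda'\cap\{\max_ra_r\le2\}$, outside a subset of exponentially small probability, $E_\lambda$ is $\delta/2$-regular and $|a_r-\bar a_r|\le\delta/2$ for all $r\in S$.*

*Proof.* By (6.1), Lemma 5.3 applies to $B_\lambda$. Combine it with the same bound for the true components. For $t$ with factors in $\mathcal N$ we obtain

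$$\langle E,t\rangle=\Big\langle\tau N+\sum_{r\in H}\alpha_rt_r-\sum_{r\in H\cap S}a_r\hat t_r,\ t\Big\rangle+O(\sqrt\eta). \tag{6.6}$$

Here $H$ is any set of at most $\ell$ indices containing the heavy indices of both families. Such a set exists by the choice of $\ell$.

Let $r\in S$ and $t\in\{\hat t_r,\bar t_r\}$, and round the factors of $t$ to $\mathcal N$. By (B3) and Lemma 6.2, no index other than $r$ is heavy. Rounding costs $O(\eta)$, because $E$ and $Y_r$ have bounded spectral norm. Hence

$$\langle E,t\rangle=\langle Y_r-a_r\hat t_r,t\rangle+O(\sqrt\eta)\qquad(t=\hat t_r\ \text{or}\ \bar t_r). \tag{6.7}$$

Since $\langle E,\hat t_r\rangle\ge\langle E,\bar t_r\rangle$ and $a_r\ge0$, this implies $\langle Y_r,\bar t_r-\hat t_r\rangle\le C\sqrt\eta$. By (4.5) and (B2),

$$\|\hat t_r-\bar t_r\|_F\le C\eta^{1/4},\qquad\langle E,\hat t_r\rangle=m_r-a_r+O(\sqrt\eta).$$

The last quantity is at most $\lambda$, with equality if $a_r>0$. Therefore $a_r=\bar a_r+O(\sqrt\eta)$. Substituting into (6.7) proves (6.3) with tolerance $C\sqrt\eta$.

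For a general $t$ with factors in $\mathcal N$, (6.6) and (B1) give

$$\langle E,t\rangle\le\lambda_0+\sum_{r\in H}b_r\langle\bar t_r,t\rangle+\sum_{r\in H\cap S}\langle\bar a_r\bar t_r-a_r\hat t_r,t\rangle+C\sqrt\eta.$$

In each mode, the factors of the $\bar t_r$ with $r\in H$ have a Gram matrix of norm at most $1+\ell\zeta=1+\eta$. The same holds for the $\hat t_r$. Telescoping and Cauchy–Schwarz therefore bound the second sum by $C\eta^{1/4}$.

Hölder's inequality gives $\sum_{r\in H}|\langle\bar t_r,t\rangle|^{2/3}\le1+\eta$. So the first sum is at most $(1+\eta)\max_rb_r\langle\bar t_r,t\rangle_+^{1/3}$. Passing from the net to all of $\mathcal M$ costs $C\eta^{1/3}$. This proves (6.2) with tolerance $C\eta^{1/4}\le\delta/2$. ∎

We now state the main theorem in the original units.

**Theorem 6.4.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. In the model (1.2), let $n\ge n_0$ and $k\le cn^2$, and put*

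$$\tau=\sigma\sqrt n,\qquad M=\max(\tau,\alpha_1,\dots,\alpha_k),\qquad m_r=\tau\,m(\alpha_r/\tau).$$

*With probability at least $1-e^{-cn}$, simultaneously for all $\lambda\ge\lambda_*\tau+\varepsilon M$ and all $R\ge k$, problem (1.1) has a unique global minimizer up to merging and ordering of terms. It has the form $\sum_{r=1}^ka_r\,\hat x_r\circ\hat y_r\circ\hat z_r$ with $a_r\ge0$, its nonzero terms are linearly independent, and:*

1. *$|a_r-(m_r-\lambda)_+|\le\varepsilon M$ for every $r$;*
2. *$a_r=0$ whenever $m_r\le\lambda-\varepsilon M$;*
3. *if $a_r>0$, then $\alpha_r>\beta_*\tau$, and each of $\langle\hat x_r,x_r\rangle$, $\langle\hat y_r,y_r\rangle$, $\langle\hat z_r,z_r\rangle$ is within $\varepsilon$ of $q(\alpha_r/\tau)$.*

*Proof.* Rescale so that $M=1$. Take a grid of $O(n^5)$ points in $[\lambda_0+\varepsilon,\lambda_0+2]$, including both endpoints, with spacing at most $n^{-5}$. Remove from $\Omega_0$ the exceptional events of Lemmas 6.2 and 6.3 at every grid point. The remaining event has probability at least $1-e^{-cn}$, and we work on it.

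*The first grid point.* Let $\lambda=\lambda_0+2$, so that $b_r=\gamma_r$. On $\Omega_0$, formula (6.6) holds with $A$ in place of $E$ and all $a_r=0$. The Hölder estimate in Lemma 6.3 then gives (6.2) for $A$ on the net, with tolerance $C\sqrt\eta$. In particular,

$$\|A\|\le\frac{\lambda_0+1+C\sqrt\eta}{1-3\eta/2}<\lambda_0+2.$$

Thus $B_\lambda=0$ and $E_\lambda=A$ for this and every larger $\lambda$. Rounding to the net gives (6.2) on all of $\mathcal M$, and gives (6.3) as in (6.7). So at the first grid point $E_\lambda$ is $\delta$-regular with all weights zero.

*The induction step.* Suppose that at a grid point $\lambda$ the residual is $\delta$-regular and the weights are at most $2$. By Lemmas 6.2 and 6.3, it is $\delta/2$-regular, $|a_r-\bar a_r|\le\delta/2$, and the Gram matrix of the $\hat t_r$ is at least $I/2$.

Let $\lambda'$ lie between $\lambda$ and the next lower grid point, inclusive. Since $\|A\|_F\le k+2n$, (3.1) gives $\|E_\lambda-E_{\lambda'}\|_F\le Cn^{-3}$. Hence $E_{\lambda'}$ is $\delta$-regular and Lemma 6.1 applies to it. By (6.4), each $\hat t_r$ moves by at most $Cn^{-3}$. So the new Gram matrix is at least $I/4$, and the weights move by at most $Ckn^{-3}\le C/n$. They are therefore within $\delta$ of $(m_r-\lambda')_+\le1$. This continues the induction and covers all intermediate values.

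*Conclusion.* Lemma 3.1 now gives uniqueness and the form of the minimizer, with $a_r=0$ for $r\notin S$. For those indices $m_r\le\lambda_0+\varepsilon/2<\lambda$, so statement 1 holds for every $r$. Statement 2 is part of Lemma 6.1, and statement 3 follows from (6.4) and (B2). ∎

The theorem also tells us how to choose the regularization parameter.

**Corollary 6.5.** *Fix $\varepsilon\in(0,1)$ and $K\ge1$. Suppose that*

$$\min_r\alpha_r\ge(\beta_*+\varepsilon)\sigma\sqrt n,\qquad\max_r\alpha_r\le K\min_r\alpha_r.$$

*There is $c=c(\varepsilon,K)>0$ such that, for $k\le cn^2$ and large $n$, with probability at least $1-e^{-cn}$ we have $\hat R=k$ for every $R\ge k$ and every $\lambda$ in the middle half of the interval $[\lambda_*\tau,\ \min_rm_r]$.*

*Proof.* Since $m'>\frac12$ above $\beta_*$, the interval has length at least $(\min_r\alpha_r-\beta_*\tau)/2\ge\varepsilon M/(7K)$. Apply Theorem 6.4 with $\varepsilon/(30K)$ in place of $\varepsilon$. Statement 1 then gives $a_r>0$ for all $r$. ∎

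## 7. Sharpness of the thresholds

Theorem 6.4 shows that a component is lost once $\lambda$ exceeds $\min_rm_r$ by the margin $\varepsilon M$. It remains to check the two constants. Part (a) below is the asymmetric counterpart of the detection bound in [7].

**Proposition 7.1.**

(a) *Fix $\beta<\beta_*$. Adding a component of weight $\beta\tau$ to (1.2) changes the law of $A$ by $o(1)$ in total variation, uniformly in $k$ and the other weights. Hence no estimator can distinguish $k$ components from $k+1$.*

(b) *Fix $k$, $R$, $K$ and $\varepsilon>0$. If all $\alpha_r\le K\tau$ and $0<\lambda\le(\lambda_*-\varepsilon)\tau$, then with probability tending to one every global minimizer of (1.1) has $\hat R=R$.*

*Proof.* Take $\tau=1$.

(a) Adding an independent tensor cannot increase total variation, so assume $k=0$. The likelihood ratio is $L(Y)=\int e^{n\beta\langle Y,t\rangle-n\beta^2/2}\,dt$, with $t$ uniform on $\mathcal M$. For $Y=\beta t^*+N$, split it as $L_1+L_2$ according to whether $\langle t,t^*\rangle\le\delta$ or not. By Lemma 4.2,

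$$L_2\le e^{-n\beta(\beta_*-\beta)\delta}L(\beta_*t^*+N)\le e^{-n\beta(\beta_*-\beta)\delta+o_P(n)}L(N').$$

Since $\mathbb EL(N')=1$, we get $L_2=o_P(1)$.

Next, $\langle t,t^*\rangle$ is a product $\chi$ of three independent spherical coordinates $\chi_i$, and $\mathbb EL_1=\mathbb E[e^{n\beta^2\chi};\,\chi\le\delta]$. On this event $\chi\le\delta^{1/3}\sum\chi_i^2$. For small $\delta$, the integrand is thus bounded in $L^2$, as in (4.3). Since $n\chi=o_P(1)$, it follows that $\mathbb EL_1\to1$.

Finally $\mathbb E[1/L]=1$ under the law of $Y$, so $\mathbb E[L+1/L-2;\,L_2\le1]\to0$. Hence $L\to1$ in probability, and the total variation distance $\mathbb E(1-1/L)_+$ tends to zero.

(b) Apply (4.6) to $\ell$ auxiliary components whose weight is three times the noise scale. By (B2) and (B3), the null tensor $N_H$ takes the value $\lambda_*+o_P(1)$ at $\ell$ asymptotically orthogonal points of $\mathcal M$. Its Frobenius distance from $\{E:\|E\|\le\lambda_*-\varepsilon\}$ is therefore at least $\varepsilon\sqrt\ell-o_P(1)$. Since $\ell$ is arbitrary, this distance tends to infinity in probability for any null tensor.

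Suppose a global minimizer $B$ has $\hat R<R$. Then one term is free, so optimality forces $\|A-B\|\le\lambda$. As the signal has bounded Frobenius norm, $\|B\|_F$ must tend to infinity.

On the other hand, $B$ lies in a product of three subspaces of dimension at most $R$. It is thus a sum of at most $R^2$ orthogonal rank-one tensors, and $\|B\|_*\le R\|B\|_F$. Comparing with the zero tensor in (1.1) gives $\frac12\|B\|_F^2\le\langle A,B\rangle\le R\|A\|\|B\|_F$. Since $\|A\|=O_P(1)$, this is a contradiction. ∎

In particular, for fixed $k<R$ and weights of order $\sigma\sqrt n$, the fixed-design scale $\lambda\asymp\sigma\sqrt{\log R}$ returns the upper bound $R$ rather than $k$. Estimating the factors raises the necessary penalty to $\lambda_*\sigma\sqrt n$.

## 8. Conclusion and future work

With random factors and Gaussian noise, the $\ell_1$-regularized CP problem behaves like $k$ separate rank-one problems followed by soft thresholding, even when $k$ is of order $n^2$. It therefore selects the exact number of components at the smallest signal strength at which this is possible.

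The results concern global minimizers, as does the consistency theorem of [1]. We do not claim that the alternating algorithm of [1], or any polynomial-time method, finds them at this noise level. Our errors are measured relative to the largest weight, which is why Corollary 6.5 assumes comparable weights. Unbounded weight ratios, unequal dimensions, higher orders and non-Gaussian noise are not treated here.
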